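\documentclass{amsart}
\usepackage{amssymb,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\true}{\mathrm{true}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Approximating Behavioural Distances by Iteration]{Approximating
Undiscounted Behavioural Distances of Finite Markov Chains by Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Van Breugel, Sharma and Worrell proved that the undiscounted behavioural
pseudometric of Desharnais, Gupta, Jagadeesan and Panangaden can be
approximated to any accuracy on finite probabilistic transition systems with
rational probabilities and no action labels. We give a short proof that uses
no duality theorem, no fixed point theorem and no decision procedure for
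arithmetic. Let $d^n$ be the $n$th iterate, starting from zero, of the usual
Kantorovich functional. If $n \geq 1$ and $d^{2n} \leq (1+\epsilon)d^n$ at all
pairs of states, then $d^n$ has relative error at most $\epsilon$. This follows
from concavity and a telescoping sum, and the test succeeds for all large $n$.
The number of iterations may be exponential. In an appendix, we use the same
concavity to reprove that the distances of such systems can be computed exactly
in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{behavioural pseudometric} measures how differently two states of a
system behave. For \emph{probabilistic transition systems}, that is, Markov
chains that may halt, the standard example is due to Desharnais, Gupta,
Jagadeesan and Panangaden \cite{DGJP04}. They let the formulae of a modal logic
take values in $[0,1]$, and measure how far apart a formula can drive two
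states. Their definition involves a \emph{discount factor}. We are concerned
with the pseudometric $d$ obtained when this factor is one. Throughout, systems
are finite, have rational probabilities and carry no action labels.

Lower bounds for $d$ are easy to come by. Iterating a functional $\Delta$,
based on the Kantorovich metric, gives a sequence $d^0 \leq d^1 \leq \cdots$
with limit $d$. The difficulty is to know when to stop. With a discount factor
below one the functional is a contraction, which settles the matter
\cite{BW06}. Without discount, consecutive iterates can be arbitrarily close to
each other and still be far from the limit.

Van Breugel, Sharma and Worrell \cite{BSW08} were the first to show that $d$
can be approximated. They characterize $d$ as an extremal fixed point, apply
Kantorovich--Rubinstein duality, and run a binary search with a decision
procedure for real closed fields. Two other routes have been found since. Chen,
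van Breugel and Worrell \cite{CBW12} compute $d$ exactly in polynomial time.
They use couplings, a uniqueness theorem that requires the bisimilar pairs to be
identified first, and the ellipsoid method. Couplings also underlie the policy
iteration algorithms of \cite{BBLM13,TB16}. Chistikov, Murawski and Purser
\cite[Section~6]{CMP18}, studying a more general distance, observe that the
fixed point characterization can be expressed without duality by an
$\exists\forall$ sentence of linear real arithmetic. Theirs is the shortest
earlier argument that we know. It leaves the search for upper bounds to a
decision procedure for that theory.

Our contribution is a proof in which there is no such search, because the lower
bounds certify their own accuracy. For $n \geq 1$, with inequalities read at all
pairs of states,
\[
d^{2n} \leq (1+\epsilon)\, d^n
\quad\mbox{implies}\quad
d - d^n \leq \epsilon\, d.
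\]
First we show that the iterates converge to $d$. Some such link between the
logic and $\Delta$ is needed on each of the above routes as well. Next we note
that $\Delta$ is concave. The implication then takes a few lines, and it
replaces all the remaining machinery. The algorithm only evaluates $\Delta$ and
compares rational numbers. The one outside fact that its proof uses is that a
linear function on a nonempty polytope attains its maximum at a vertex.

\section{Systems and distance functions}

We begin with the systems and some notation.

\begin{defi}
\label{def:system}
A \emph{probabilistic transition system} $\langle S, \pi\rangle$ has a nonempty
finite set $S$ of states and transition probabilities
$\pi : S \times S \to [0,1] \cap \mathbb{Q}$ with
$\sum_{u \in S} \pi(s,u) \leq 1$ for every $s \in S$. For
$f : S \to \mathbb{R}$ we put
\[
Pf(s) = \sum_{u \in S} \pi(s,u) f(u).
\]
\end{defi}

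In \cite{BSW08}, each sum $\sum_u \pi(s,u)$ is zero or one, so those systems are
included. From now on a system $\langle S,\pi\rangle$ is fixed. We write $\one$
for the constant function one on $S$. Inequalities between functions are
pointwise.

\begin{exa}
\label{ex:running}
Our running example has three states and a rational parameter $p \in (0,1)$.
Its nonzero transition probabilities are
\[
\pi(s_1,s_1) = 1-p, \qquad \pi(s_1,s_3) = p, \qquad \pi(s_2,s_2) = 1.
\]
Thus $s_3$ halts at once, $s_2$ never halts, and $s_1$ halts almost surely, but
slowly if $p$ is small.
\end{exa}

\begin{defi}
A \emph{distance function} is a symmetric function $x : S \times S \to [0,1]$.
Its set of \emph{nonexpansive} functions is
\[
N(x) = \{\, f : S \to [0,1] \mid |f(u) - f(v)| \leq x(u,v)
\mbox{ for all } u, v \in S \,\}.
\]
\end{defi}

The set $N(x)$ is a polytope in $\mathbb{R}^S$ that contains $\one$ and grows
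with $x$. If it contains $f$ and $g$, then it contains $\one - f$,
$\min\{f,g\}$ and $\max\{f - q, 0\}$ for every $q \in [0,1]$.

\section{The behavioural pseudometric}

We recall the logic and the pseudometric of \cite{DGJP04}, in the form used in
\cite{BSW08}.

\begin{defi}
The formulae of the logic $\mathcal{L}$ are given by
\[
\varphi ::= \true \mid \lozenge\varphi \mid \varphi \wedge \varphi
\mid \neg\varphi \mid \varphi \ominus q
\qquad (q \in [0,1] \cap \mathbb{Q}).
\]
Each formula denotes a function $\sem{\varphi} : S \to [0,1] \cap \mathbb{Q}$,
where
\begin{gather*}
\sem{\true} = \one, \qquad
\sem{\lozenge\varphi} = P\sem{\varphi}, \qquad
\sem{\varphi \wedge \psi} = \min\{\sem{\varphi}, \sem{\psi}\},\\
\sem{\neg\varphi} = \one - \sem{\varphi}, \qquad
\sem{\varphi \ominus q} = \max\{\sem{\varphi} - q, 0\}.
\end{gather*}
The \emph{behavioural pseudometric} is
\[
d(s,t) = \sup_{\varphi \in \mathcal{L}}
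\bigl( \sem{\varphi}(s) - \sem{\varphi}(t) \bigr).
\]
\end{defi}

This is the pseudometric called $d_1$ in \cite{BSW08}. We will use two derived
connectives. The disjunction
$\varphi \vee \psi = \neg(\neg\varphi \wedge \neg\psi)$ denotes a maximum. For
rational $q \in [-1,1]$, the \emph{shift} of $\varphi$ by $q$ is
$\varphi \ominus (-q)$ if $q \leq 0$, and $\neg((\neg\varphi) \ominus q)$
otherwise. It denotes $\sem{\varphi} + q$ truncated to $[0,1]$.

\section{An iterative characterization and concavity}

Below we describe $d$ as the limit of a computable sequence.

\begin{defi}
For a distance function $x$, the distance function $\Delta(x)$ is given by
\[
\Delta(x)(s,t) = \max_{f \in N(x)} |Pf(s) - Pf(t)|.
\]
The \emph{iterates} are $d^0 = 0$ and $d^{n+1} = \Delta(d^n)$.
\end{defi}

On the systems and pseudometrics of \cite{BSW08}, this is the functional used
there. Since $N(x)$ grows with $x$, the functional is order-preserving. Hence
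$d^0 \leq d^1 \leq \cdots$.

The number $\Delta(x)(s,t)$ is the larger of the maxima of two linear functions,
so it is attained at a vertex of $N(x)$. If $x$ is rational, then the vertices
are rational, and we can list them by solving each choice of $|S|$ defining
inequalities as a system of equations. Therefore every $d^n$ is rational and
can be computed.

\begin{exa}
\label{ex:iterates}
In Example~\ref{ex:running}, we have $d^1(s_1,s_2) = 0$ and
$d^n(s_1,s_3) = d^n(s_2,s_3) = 1$ for $n \geq 1$. Since
\[
Pf(s_1) - Pf(s_2) = (1-p)(f(s_1) - f(s_2)) + p\,(f(s_3) - f(s_2)),
\]
we get $d^{n+1}(s_1,s_2) = (1-p)\,d^n(s_1,s_2) + p$, and so
$d^n(s_1,s_2) = 1 - (1-p)^{n-1}$ for $n \geq 1$. These values climb from zero to
one in steps of at most $p$. A small step therefore says nothing about the error.
\end{exa}

The next proposition is known. The max--min construction in its proof comes
from the lattice form of the Stone--Weierstrass theorem. See \cite{BW05} for the
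corresponding density result, and \cite{RB23} for formulae that witness the
iterates exactly.

\begin{prop}
\label{prop:limit}
$d = \sup_n d^n$.
\end{prop}
\begin{proof}
We prove two inequalities.
\begin{itemize}
\item
The sets $N(d^n)$ increase with $n$. Each contains $\one$ and is closed under
the operations interpreting $\wedge$, $\neg$ and $\ominus q$. By the definition
of $\Delta$, the operator $P$ maps $N(d^n)$ into $N(d^{n+1})$. By structural
induction, every $\sem{\varphi}$ lies in some $N(d^n)$. Hence
$d \leq \sup_n d^n$.

\item
To obtain $d^n \leq d$, we show by induction on $n$ that for all $s, t \in S$
there is a formula $\varphi_{st}$ with
\[
\sem{\varphi_{st}}(s) - \sem{\varphi_{st}}(t) = d^n(s,t).
\]
For $n = 0$ take $\true$. Suppose that we have such formulae for $n$, and let
$f \in N(d^n)$ be rational. Let $\psi_{st}$ be the shift of $\varphi_{st}$ by
$f(s) - \sem{\varphi_{st}}(s)$. Then
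\[
\sem{\psi_{st}}(s) = f(s), \qquad
\sem{\psi_{st}}(t) = \max\{f(s) - d^n(s,t), 0\} \leq f(t).
\]
Put $\psi = \bigvee_s \bigwedge_t \psi_{st}$. At a state $u$, every disjunct is
at most $f(u)$, by its conjunct with $t = u$, and the disjunct with $s = u$
equals $f(u)$. So $\sem{\psi} = f$.

Given states $u$ and $v$, apply this to a vertex $f$ of $N(d^n)$ with
$|Pf(u) - Pf(v)| = d^{n+1}(u,v)$. Then $\lozenge\psi$ or $\neg\lozenge\psi$ is
the formula required for $u$, $v$ and $n+1$. \qedhere
\end{itemize}
\end{proof}

Mixing two nonexpansive functions shows that $\Delta$ is concave.

\begin{prop}
\label{prop:concave}
Let $x$, $y$ and $z$ be distance functions and let $\lambda \in [0,1]$. If
$\lambda x + (1-\lambda) y \leq z$, then
$\lambda \Delta(x) + (1-\lambda)\Delta(y) \leq \Delta(z)$.
\end{prop}
\begin{proof}
Fix states $s$ and $t$, named so that $P\one(s) \geq P\one(t)$. The linear
function $L(f) = Pf(s) - Pf(t)$ satisfies $L(\one - f) \geq -L(f)$. For every
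distance function $w$, the set $N(w)$ is closed under $f \mapsto \one - f$, so
we can drop the absolute value:
\begin{equation}
\label{eq:linear}
\Delta(w)(s,t) = \max_{f \in N(w)} L(f).
\end{equation}
Let $f$ and $g$ maximize $L$ on $N(x)$ and $N(y)$, respectively. Then
$h = \lambda f + (1-\lambda) g$ lies in $N(z)$, and hence
\[
\lambda \Delta(x)(s,t) + (1-\lambda)\Delta(y)(s,t) = L(h) \leq \Delta(z)(s,t).
\qedhere
\]
\end{proof}

\section{The algorithm}
\label{sec:algorithm}

Let a rational accuracy $\epsilon \in (0,1)$ be given. Our algorithm rests on
the following stopping rule.

\begin{prop}
\label{prop:stop}
If $n \geq 1$ and $d^{2n} \leq (1+\epsilon)\, d^n$, then
$d - d^n \leq \epsilon\, d$.
\end{prop}
\begin{proof}
Put $\lambda = 1/(1+\epsilon)$. Since $d^0 = 0$, the hypothesis reads
$\lambda d^{2n} + (1-\lambda) d^0 \leq d^n$. For any $k \geq 0$, applying
Proposition~\ref{prop:concave} $kn$ times gives
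$\lambda d^{(k+2)n} + (1-\lambda) d^{kn} \leq d^{(k+1)n}$, that is,
\[
d^{(k+2)n} - d^{(k+1)n} \leq \epsilon \bigl( d^{(k+1)n} - d^{kn} \bigr).
\]
Sum over all $k \geq 0$. Both sides telescope, and by
Proposition~\ref{prop:limit} the result is $d - d^n \leq \epsilon\, d$.
\end{proof}

So we iterate until doubling the number of rounds multiplies no distance by
more than $1+\epsilon$.

\begin{quote}
\begin{tabbing}
\quad\=\quad\=\kill
\texttt{approximate(}$\epsilon$\texttt{):}\\
\> $n = 1$\\
\> \texttt{while} $d^{2n}(s,t) > (1+\epsilon)\, d^n(s,t)$
   \texttt{for some} $s, t \in S$\\
\>\> $n = n+1$\\
\> \texttt{return} $d^n$
\end{tabbing}
\end{quote}

\begin{thm}
\label{thm:main}
For every system as in Definition~\ref{def:system} and every rational
$\epsilon \in (0,1)$, the algorithm terminates, and its output $d^n$ satisfies
$0 \leq d - d^n \leq \epsilon\, d \leq \epsilon$.
\end{thm}
\begin{proof}
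The bounds are Propositions~\ref{prop:limit} and \ref{prop:stop}. For
termination, consider states $s$ and $t$. We have
\[
d^{2n}(s,t) \leq d(s,t) \leq (1+\epsilon)\, d^n(s,t)
\]
for all $n$ if $d(s,t) = 0$, and for all large $n$ otherwise, because $d^n(s,t)$
increases to $d(s,t)$. There are finitely many pairs, so the loop ends.
\end{proof}

In particular, $d(s,t)$ lies in the interval
$[d^n(s,t), \min\{d^n(s,t) + \epsilon, 1\}]$, which has rational endpoints and
length at most $\epsilon$. This completes the proof of the main result of
\cite{BSW08}.

\begin{exa}
\label{ex:slow}
We continue Example~\ref{ex:iterates}, writing $r = 1-p$. At the pair
$(s_1,s_2)$, the test to leave the loop is
\[
r^{n-1}(1 - r^n) \leq \epsilon\,(1 - r^{n-1}).
\]
It forces $r^{n-1} \leq \epsilon$, and $r^{n-1}$ is precisely the error of
$d^n(s_1,s_2)$. Since $r^{n-1} \geq 1 - (n-1)p$, the loop runs at least
$(1-\epsilon)/p$ times.
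\end{exa}

\section{Conclusion}

We have shown that the iteration familiar from the discounted case also
approximates the undiscounted distances, once it is given a suitable stopping
rule. The functional $\Delta$ and Proposition~\ref{prop:limit} are known, and
the concavity of an optimal transport cost in the underlying distance is
folklore. Controlling an iteration through monotonicity and concavity is a
classical method, going back to Krasnosel'ski\u{\i} \cite{K64}. Other sound
stopping rules, for value iteration on Markov decision processes, can be found
in \cite{HM18,QK18}. To our knowledge, Proposition~\ref{prop:stop} and the
resulting proof of Theorem~\ref{thm:main} are new.

By Example~\ref{ex:slow}, the number of iterations can be exponential in the
binary size of the system. Appendix~\ref{app:exact} shows that the method
nevertheless reaches the polynomial time bound of \cite{CBW12}, if one is
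willing to cite a polynomial time algorithm for linear programming.

Like \cite{BSW08}, we have treated unlabelled transitions. That paper also
mentions an extension to action labels, which we do not reprove. There the
functional takes a maximum over the actions and need not be concave, and our
rule can fail. For instance, let action $a$ loop at $s$ with probability $1-p$
and at $t$ with probability one, and let action $b$ loop at $t$ with probability
$\frac12$ and be unavailable at $s$. The functional sends the distance $x$ of
$s$ and $t$ to $\max\{\frac12,\, p + (1-p)x\}$. For
$0 < p \leq \epsilon < \frac12$ the test succeeds at $n = 1$ with value
$\frac12$, although the limit is one. It would be interesting to have an equally
simple rule for such systems.

\appendix

\section{Fixed points and exact distances}
\label{app:exact}

Theorem~\ref{thm:main} does not depend on this appendix. Here we recover two
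further known results from Propositions~\ref{prop:limit} and
\ref{prop:concave}. The first is the fixed point characterization of
\cite{BSW08}, where the order is reversed and $d$ is a greatest fixed point.

\begin{prop}
\label{prop:fixed}
$\Delta(d) = d$, and $d \leq x$ for every distance function $x$ with
$\Delta(x) \leq x$.
\end{prop}
\begin{proof}
From $d^{n+1} = \Delta(d^n) \leq \Delta(d)$ we get $d \leq \Delta(d)$. Let
$\lambda \in (0,1)$. As $S$ is finite, $\lambda d \leq d^n$ for some $n$.
Proposition~\ref{prop:concave} with $y = 0$ gives
$\lambda\Delta(d) \leq d^{n+1} \leq d$. Letting $\lambda$ tend to one,
$\Delta(d) \leq d$. Finally, if $\Delta(x) \leq x$, then $d^n \leq x$ for all
$n$ by induction.
\end{proof}

The second is the polynomial time bound of \cite{CBW12}. In the following
proposition, concavity takes over the role that couplings play there.

\begin{prop}
\label{prop:largest}
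If a distance function $x$ satisfies $x \leq \Delta(x)$ and vanishes wherever
$d$ does, then $x \leq d$.
\end{prop}
\begin{proof}
Choose $m$ such that $d^m$ is positive wherever $d$ is, and then
$\lambda \in (0,1]$ with $\lambda x \leq d^m$. By induction on $k$, using
Proposition~\ref{prop:concave} and $x \leq \Delta(x)$,
\[
\lambda x + (1-\lambda)\, d^k \leq d^{m+k}.
\]
In the limit, $\lambda x + (1-\lambda)\, d \leq d$, that is, $x \leq d$.
\end{proof}

The zeros of $d$ are found by the usual partition refinement for probabilistic
bisimilarity.

\begin{prop}
\label{prop:zero}
The set $R = \{\, (s,t) \mid d(s,t) = 0 \,\}$ can be computed in polynomial
time.
\end{prop}
\begin{proof}
Let $R_n$ be the set of zeros of $d^n$. Then $R_0 = S \times S$, and $R_{n+1}$
relates $s$ and $t$ exactly if $Pf(s) = Pf(t)$ for all $f \in N(d^n)$. So each
$R_n$ is an equivalence relation. Every $f \in N(d^n)$ is a linear combination
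of the indicator functions of the $R_n$-classes, and a small positive multiple
of each such indicator lies in $N(d^n)$. Hence $(s,t) \in R_{n+1}$ if and only if
\[
\sum_{u \in B} \pi(s,u) = \sum_{u \in B} \pi(t,u)
\quad\mbox{for every $R_n$-class $B$.}
\]
Thus $R_n$ determines $R_{n+1}$, in polynomial time. The relations decrease, and
each strict decrease adds a class. Therefore $R = \bigcap_n R_n = R_{|S|}$.
\end{proof}

The linear program below is of the kind that Bacci et al.\ \cite{BBLM17} give
for discounted distances; see also their Remark~2.4 on the undiscounted case.

\begin{thm}
For systems as in Definition~\ref{def:system}, with probabilities written in
binary, $d$ is rational and can be computed in polynomial time.
\end{thm}
\begin{proof}
Maximize $\sum_{s,t} x(s,t)$ subject to the following constraints.
\begin{itemize}
\item $x$ is a distance function that vanishes on $R$.
\item For all $s, t$ with $P\one(s) \geq P\one(t)$, a vector $f_{st}$ of further
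variables satisfies $f_{st} \in N(x)$ and
$x(s,t) \leq Pf_{st}(s) - Pf_{st}(t)$.
\end{itemize}
These are $O(|S|^4)$ constraints, jointly linear in $x$ and the $f_{st}$. By
Proposition~\ref{prop:zero} they can be written down in polynomial time. By
\eqref{eq:linear} and symmetry, suitable $f_{st}$ exist if and only if
$x \leq \Delta(x)$. So $x = d$ is feasible by Proposition~\ref{prop:fixed}, and
every optimal solution has $x = d$ by Proposition~\ref{prop:largest}. A rational
linear program with a finite optimum has a rational optimal solution, and one
can be found in polynomial time \cite{K79}.
\end{proof}

\end{document}
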